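# Condensed Nearest Neighbour Bandits: Near-Optimal Regret in the Memory of the Comparator

Claude

*Autonomous unpublished manuscript*

## Abstract

The nearest neighbour algorithm of Pasteris, Hicks and Mavroudis solves adversarial contextual bandits in a metric space quickly, but it remembers every trial. We show that it is enough to remember about as much as is needed to write down the comparator policy. Take $K$ actions, $T$ trials and a known metric space of bounded doubling dimension. With $\tilde{\mathcal O}(W)$ memory, our algorithm has regret $\tilde{\mathcal O}(\sqrt{\Psi KT})$ simultaneously for all policies whose margin covering number $\Psi$ is at most $W$. Once the context has been quantised, a trial takes polylogarithmic time. The regret and the memory are both optimal up to logarithmic factors. The policy may also change an unknown number of times at no cost in memory. For policies with a finite decision boundary in $[0,1)^d$, we deduce that the optimal regret with $S$ bits is $\tilde\Theta(TS^{-1/(d-1)})$, for all $S\le (T/K)^{(d-1)/(d+1)}$.

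## 1 Introduction

This paper asks how much of its past a contextual bandit algorithm must remember. On each of $T$ trials the algorithm sees a context from a metric space, picks one of $K$ actions, and learns the loss of that action only. The contexts and losses are arbitrary, but fixed before play.

Pasteris, Hicks and Mavroudis [13] brought the nearest neighbour rule to this problem. Suppose that $\Psi$ balls cover the contexts, each ball being small compared with its distance to the contexts that a given policy treats differently. Their algorithm CBNN, with parameter $\rho$, then has regret $\tilde{\mathcal O}((\rho+\Psi/\rho)\sqrt{KT})$ to that policy. It removes one classical cost of the nearest neighbour rule, the running time. The other cost remains: its memory is linear in $T$, although $\Psi$ labelled balls specify the policy.

We show that in a known space the memory can be reduced to $\tilde{\mathcal O}(\Psi)$, with regret $\tilde{\mathcal O}(\sqrt{\Psi KT})$ and no learning rate to tune. The difficulty is that the few balls that matter are hidden among as many as $T$ others. A ball may also look useless for a long time before it pays. The algorithm cannot keep a statistic for each ball, or even for each action.

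Our algorithm, KNOCKOUT, solves a more general problem. Each trial carries a few *keys* from a very large universe, and a policy is a set of rules of the form "on this key, during this interval, play this action". The regret depends on the total number of rules, and the memory only on the number in force at one time. When the metric is accessible only through distances between stored contexts we obtain a weaker saving: $\tilde{\mathcal O}(\sqrt{\Psi T/K})$ memory suffices.

We turn to earlier work. Condensing a nearest neighbour classifier goes back to Hart [9], and near-optimal guarantees for a fully labelled sample appear in [8]. The sequel [14] to [13] lets the analysis hold out contexts near the decision boundary, a device that we adopt. It also uses linear memory.

Work on adversarial learning in small memory has concentrated on problems without contexts. For $n$ experts and $S$ bits the optimal regret is $\tilde\Theta(\sqrt{nT/S})$ [18, 16, 15]. This is vacuous for our exponentially large policy classes, and Peng and Rubinstein [15] ask what can be done for structured classes. With bandit feedback, Xu and Zhao [20] obtain sublinear memory, and Braverman et al. [4] obtain regret $\tilde{\mathcal O}(KT^{2/3})$ with polylogarithmic memory; see also [5] and [19, Appendix D]. Without a memory constraint, Zhang [21] recently obtained near-optimal regret against an unknown number of switches. The single-key case of our theorem attains that bound in polylogarithmic memory and time.

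Several of our ingredients have precedents. A pool of candidates merged at dyadic times, analysed by imagining the insertion of the best candidate, appears in [15]. The merging schedule is that of [2]. Decoupling nested learners by non-adaptive exploration is used in [4], and doubling a rate after an observed improvement is used in [21]. Our outer loop is a form of online boosting [3]. The new component is a knockout tournament whose analysis does not depend on the number of keys.

## 2 Notation

We write $[n]=\{1,\dots,n\}$, and $[\![p]\!]$ for the indicator of a predicate $p$. The logarithm $\log$ has base 2. Throughout, $2\le K\le T$ and
$$L:=\lfloor\log T\rfloor+3\ge4.$$

The *memory* of an algorithm is what it carries from one trial to the next. The trial number and fresh random draws are free. A *word* holds a key or $\mathcal O(L)$ bits. Arithmetic operations, including those of a finite field on words, take unit time. The notation $\tilde{\mathcal O}$ hides factors polynomial in $L$ and in the number $h$ of levels introduced below. In the metric applications $h=\mathcal O(\log T)$ suffices to resolve all distances of order $T^{-\mathcal O(1)}$.

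## 3 Results

### 3.1 The General Result

The *keyed bandit problem* has $K$ actions, $T$ trials and $h$ *levels*. Before play, Nature secretly fixes keys $z_{t,1},\dots,z_{t,h}$ and a loss vector $\boldsymbol\ell_t\in[0,1]^K$ for each trial $t$. Keys are bit strings of a common length. Trial $t$ has three steps:

1. Learner is shown $z_{t,1},\dots,z_{t,h}$.
2. Learner plays $a_t\in[K]$.
3. Learner is shown $\ell_{t,a_t}$.

**Definition 3.1.** *A policy is a vector $\boldsymbol y\in[K]^T$. The regret to it is $R(\boldsymbol y):=\sum_t(\ell_{t,a_t}-\ell_{t,y_t})$.*

**Definition 3.2.** *A rule consists of a level $j$, a key $z$, an action $a$ and an interval of trials. It covers the trials $t$ of its interval with $z_{t,j}=z$.*

*A description of $\boldsymbol y$ is a set of rules that covers no trial twice, and in which a rule covering $t$ has action $y_t$. Its size is the number of rules. Its width is the largest number of their intervals that contain a common trial. Its deficiency is the number of trials left uncovered.*

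Our main theorem is the following.

**Theorem 3.3.** KNOCKOUT *takes a memory budget $W\in\mathbb N$. It uses $\mathcal O(hWL^5)$ words of memory and $\mathcal O(hL^5)$ time per trial, both in the worst case. For every $\Phi\ge1$, and every policy $\boldsymbol y$ having a description of size at most $\Phi$, width at most $W$ and deficiency $\nu$,*
$$\mathbb E[R(\boldsymbol y)]\le \nu+\mathcal O\big(h^{3/2}L^{9/2}\sqrt{\Phi KT}\big).$$

Neither bound involves the number of distinct keys. We have not tried to reduce the logarithmic factors. The next theorem shows that the polynomial factors are optimal. It also explains why we replaced the similarity bandit problem of [13], in which trial $t$ reveals only the index $n(t)$ of a similar earlier trial.

**Theorem 3.4.**

*(a) If $\Phi K\le T$, every algorithm has, on some instance, expected regret $\Omega(\sqrt{\Phi KT})$ to a policy with a description of size $\Phi$, width 1 and deficiency 0.*

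*(b) Every algorithm with at most $W/6$ bits of memory has, on some instance, expected regret at least $T/4$ to a policy with a description of size $W$ and deficiency 0.*

*(c) In the similarity bandit problem with $T=2n+2$, every algorithm with at most $n/6$ bits has, on some instance, expected regret at least $n/4$ to a policy with $y_t\ne y_{n(t)}$ for only one $t$.*

It is also necessary that Nature chooses in advance, as it does in [13]. Against an adaptive Nature, sublinear regret needs $\tilde\Omega(\sqrt K)$ memory [15], and the optimal bound cannot hold for all $\Phi$ at once [12].

### 3.2 Bandits in a Metric Space

Now trial $t$ shows Learner a context $x_t$ from a metric space $(\mathcal C,\Delta)$ of diameter at most 1. Put $r_j:=2^{-j}$ and take $h\ge2$. We measure policies by the covering number of [13, Theorem 3.6].

**Definition 3.5.** *Take $\hat y:\mathcal C\to[K]$ and a finite non-empty $\mathcal X\subseteq\mathcal C$. The margin $\gamma(x)$ of $x\in\mathcal C$ is its distance to $\{x'\in\mathcal X\mid\hat y(x')\ne\hat y(x)\}$, or 1 if this set is empty. For $c\ge1$, let $\Psi_c(\hat y,\mathcal X)$ be the least number of open balls of the form $B(x,\gamma(x)/3c)$ that cover $\mathcal X$. The pair $(\hat y,\mathcal X)$ is resolved if $\gamma>2r_h$ on $\mathcal X$.*

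We turn contexts into keys by fixed partitions of the space. Partitions of the following kind are known as sparse partitions [10] or consistent hashing [7].

**Definition 3.6.** *A $(c,\tau)$-quantiser gives, for each $j\in\{0,\dots,h\}$, a partition of $\mathcal C$ into cells of diameter at most $r_j$, such that every open ball of radius $2r_j/c$ meets at most $\tau$ cells. Level 0 has a single cell. We write $q_j(x)$ for the level-$j$ cell of $x$.*

The following quantisers are available (Appendix B.3).

- A space of doubling dimension $D$ has a $(1,2^{\mathcal O(D)})$-quantiser. In a euclidean space of fixed dimension, grids will do.
- In $\mathbb R^d$ there is a $(4\sqrt d(d+1),\,d+1)$-quantiser that takes $\mathcal O(d^2)$ time per level.
- Every $n$-point metric space has an $(\mathcal O(\log n),\mathcal O(\log n))$-quantiser.

**Theorem 3.7.** *Given a $(c,\tau)$-quantiser, run* KNOCKOUT *with the keys $z_{t,j}:=(q_{j-1}(x_t),q_j(x_t))$. Split the trials in any way into consecutive segments. For segment $i$ take any resolved pair $(\hat y_i,\mathcal X_i)$ such that $\Psi_i:=\Psi_c(\hat y_i,\mathcal X_i)\le W/3\tau^2$.*

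*For $t$ in segment $i$, put $y_t:=\hat y_i(x_t)$, and call $t$ held out if $x_t\notin\mathcal X_i$. If $\nu$ trials are held out, then*
$$\mathbb E[R(\boldsymbol y)]\le\nu+\tilde{\mathcal O}\Big(\tau\sqrt{KT\textstyle\sum_i\Psi_i}\Big).$$

Take one segment, $\nu=0$ and $\tau=\tilde{\mathcal O}(1)$. This is the bound of [13] with the best $\rho$ chosen in hindsight, in $\tilde{\mathcal O}(W)$ words rather than $\tilde{\mathcal O}(T)$.

A quantiser requires knowledge of the space, which [13] does not assume. Without that knowledge we have the following.

**Theorem 3.8.** *Suppose that Learner can only store contexts and query distances between contexts it holds. There is an algorithm that stores $W$ contexts and $\tilde{\mathcal O}(W)$ words, and has the following guarantee. Let $\mathcal X$ be the set of all the contexts, let $(\hat y,\mathcal X)$ be resolved with $\Psi:=\Psi_5(\hat y,\mathcal X)\le W/2$, and put $y_t:=\hat y(x_t)$. Then*
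$$\mathbb E[R(\boldsymbol y)]\le\Psi\lceil T/W\rceil+\tilde{\mathcal O}\big(\sqrt{\Psi KT}\big).$$

For $\Psi K\le T$, the optimal regret is therefore reached with $W$ of order $\sqrt{\Psi T/K}$, in every metric space. We do not know whether $\tilde{\mathcal O}(\Psi)$ memory suffices in this model.

### 3.3 Bandits in Euclidean Space

Fix constants $d\ge2$ and $\alpha,\mu\ge1$. Let each context be a random point of $[0,1)^d$ with density at most $\mu$. The contexts may be dependent, and the losses may depend on them in any way, provided that everything is drawn before play. We express a finite decision boundary by box counting, as in [17].

**Definition 3.9.** *Let $\mathcal Y$ be the set of $\hat y:[0,1)^d\to[K]$ that, for every $j\ge0$, are non-constant on at most $\alpha2^{j(d-1)}$ dyadic cubes of side $2^{-j}$. Let $R^*(S)$ be the minimax expected regret to the policies $y_t=\hat y(x_t)$ with $\hat y\in\mathcal Y$, over algorithms with $S$ bits of memory.*

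**Theorem 3.10.** *For $1\le S\le(T/K)^{(d-1)/(d+1)}$,*
$$R^*(S)=\tilde\Theta\big(TS^{-1/(d-1)}\big).$$

At the top of this range the regret is $\tilde\Theta(T^{d/(d+1)}K^{1/(d+1)})$, which is the rate of [13, Theorem 3.9]. So the memory needed for that rate is $\tilde\Theta((T/K)^{(d-1)/(d+1)})$.

## 4 The Algorithm

We may assume that $W$ is a power of two and at most $2T$. We may also assume that the losses lie in $\{0,1\}$. To arrange this, replace each observed loss by a random bit with the same mean. That is equivalent to Nature rounding all the losses in advance, and it preserves the expected regret.

### 4.1 The Idea

Suppose that some procedure already recommends an action on each trial, and that it has large regret. We only try to recover a polylogarithmic fraction of this regret. A chain of polylogarithmically many such *stages* then removes nearly all of it.

A stage occasionally creates a candidate from the current key and a random action. It keeps an estimate, called the score, of how much the candidate has saved over the incoming recommendation. A candidate is dropped as soon as its score is negative, so each one costs little. The survivors meet in a knockout tournament, where the higher score wins.

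The tournament may well eliminate a rule of the comparator. But a rule can only lose to a rival that has saved as much, and the stage collects a share of the savings of every winner. The stage uses what it collects to pay for more candidates, which is why it need not know $\Phi$.

### 4.2 Tournaments

A *candidate* is a triple (key, action, score). A *tournament* has a counter $n$, initially 0, and *slots* $0,\dots,L-1$, each empty or holding one candidate. Of two candidates, the *better* has the higher score, with ties going to the older. An empty slot counts as score 0 and loses to any candidate. The following routine also updates a total $G$ that belongs to the stage.

**Algorithm 1** ADVANCE

1. Set $n\leftarrow n+1$ and $i\leftarrow1$. Remove the content $w$ of slot 0 and add its score to $G$.
2. While $2^i$ divides $n$:
   - Remove the content of slot $i$, and let $w$ be the better of it and $w$.
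   - Add the score of $w$ to $G$, and set $i\leftarrow i+1$.
3. Put $w$ in slot $i$.

Give the trials on which a tournament is advanced the *positions* $0,1,2,\dots$. A *block* of height $i$ is a set of $2^i$ of these trials with consecutive positions, starting at a multiple of $2^i$.

Each addition to $G$ *closes* one block $I$, on the last trial of $I$. We call $w$ the *winner* of $I$, and the amount added its *value* $V(I)$. The winner of a block of positive height is the better of the surviving winners of its two halves, judged by their current scores.

For trials $s\le t$ of the same tournament, let $\lambda(s,t)$ be the least $i$ such that their positions have the same quotient on division by $2^i$. Algorithm 1 is the increment of a binary counter, so:

> A candidate created on trial $s$, if present at the start of the test on trial $t$, is in slot $\lambda(s,t)$.

Since $\lambda(s,t)\le L-2$, slot $L-1$ is always empty. It exists for the sake of the analysis.

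### 4.3 Stages

Put
$$\kappa:=\frac1{22hL^2(L-1)},\qquad M:=\Big\lceil\frac{\ln T}{\kappa}\Big\rceil,\qquad \pi_m:=\frac\kappa2(1-\kappa)^{M-m}\quad(0\le m\le M),$$
and $\pi_{M+1}:=1-\sum_{m\in[M]}\pi_m\ge1/2$. Stage $m\in[M]$ has:

- a level $j_m$, drawn uniformly from $[h]$;
- a $3L$-wise independent uniform hash function $g_m$ from keys to $[W]$, given by a random polynomial of degree less than $3L$ over a binary field;
- $W$ tournaments, initially empty, and a total $G$, initially 0;
- a *threshold* $\theta$, initially $\sqrt{KL\pi_mT}$.

Its *entry probability* is $\min\{1,\theta/(4L\pi_mT)\}$.

### 4.4 KNOCKOUT

On each trial, stage $m$ turns a recommendation $b_t^{m-1}$ into a recommendation $b_t^m$. At most one stage *owns* the trial and learns from it.

**Algorithm 2** KNOCKOUT on trial $t$

1. Set $b^0_t\leftarrow1$.
2. For $m=1,\dots,M$:
   - Let $z\leftarrow z_{t,j_m}$ and select tournament $g_m(z)$ of stage $m$.
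   - With the entry probability, put $(z,a,0)$ in slot 0, where $a$ is uniform on $[K]$.
   - Call slot $i$ *awake* if it holds a candidate with key $z$. Let $A^m_t(i)$ be that candidate's action if the slot is awake, and $b_t^{m-1}$ otherwise.
   - Draw a slot $i$ with probability $\frac{2(L-1-i)}{L(L-1)}$, and set $b^m_t\leftarrow A^m_t(i)$.
3. Draw the owner $o_t\in[M+1]$, with $\mathbb P[o_t=m]=\pi_m$. If $o_t=M+1$, play $b_t^M$.
4. Otherwise let $m\leftarrow o_t$, and run a *test* in the selected tournament of stage $m$:
   - Draw a slot $i_t$ and a sign $\sigma_t\in\{+1,-1\}$ uniformly.
   - Play $a_t=b_t^{m-1}$ if $\sigma_t=+1$, and $a_t=A^m_t(i_t)$ otherwise.
   - If slot $i_t$ is awake, add $\sigma_t\ell_{t,a_t}$ to its candidate's score. Delete the candidate if the score becomes negative.
   - Run ADVANCE.
   - If $G\ge\theta$, reset $G$ and all the tournaments of the stage, and double $\theta$.
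5. Discard the candidates just created by stages other than the owner.

The periods between the resets of a stage are its *phases*.

## A Analysis of a Stage

Fix $\boldsymbol y$ and a description as in Theorem 3.3. Delete the rules that cover nothing, and shrink each remaining interval until its rule covers both of its endpoints. Rules with the same level and key now have disjoint intervals. For $0\le m\le M$ put
$$R_m:=\mathbb E\sum_t(\ell_{t,b^m_t}-\ell_{t,y_t})-\nu .$$

We regard each stage as having its own independent draws for every trial, whether or not they are used. By induction, the state of stage $m$ before trial $t$, and $b_t^m$, depend only on $o_1,\dots,o_{t-1}$ and the draws of stages $1,\dots,m$. In particular, the whole sequence $(b^{m-1}_t)_t$ is independent of the draws of stage $m$.

For the rest of this appendix fix $m$ and drop it from $\pi_m$, $j_m$, $g_m$ and $A^m_t$. Write
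$$b_t:=b_t^{m-1},\qquad N:=\pi T,\qquad\theta_0:=\sqrt{KLN},\qquad D:=R_{m-1}-R_m .$$
Let $\Theta$ be the sum of the thresholds of all the phases that the stage begins.

### A.1 What a Stage Gains

**Lemma A.1.** *We have*
$$\mathbb E[\Theta]\le2\theta_0+\pi(L-1)D,\tag{1}$$
$$\mathbb E\sum_t[\![o_t=m]\!](\ell_{t,a_t}-\ell_{t,b_t})\le\mathbb E[\Theta]/4L.\tag{2}$$

*Proof.* Let $C$ be the number of candidates that the stage creates on trials it owns. During a phase with threshold $\theta$, each trial creates one with conditional probability at most $\pi\theta/4LN=\theta/4LT$. Hence $\mathbb E[C]\le\mathbb E[\Theta]/4L$.

Let $\delta_t$ be the change that trial $t$ makes to a score in this stage, or 0 if it makes none. The owner, the test slot and the sign are independent of $b_t$ and $A_t$. So for every slot $i$,
$$\mathbb E\big[[\![i_t=i]\!]\delta_t\big]=\frac{\pi}{2L}\,\mathbb E[\ell_{t,b_t}-\ell_{t,A_t(i)}].\tag{3}$$
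On an owned trial, $A_t(i)$ is played in place of $b_t$ with probability $1/2L$ for each $i$. By (3), the left side of (2) is therefore $-\mathbb E\sum_t\delta_t$. No score ever falls below $-1$, so $\sum_t\delta_t\ge-C$. This proves (2).

For a candidate $w$, let $X_w(i)$ be the total change in its score while it is in slots $0,\dots,i$. Its slot never decreases, so $X_w(i)$ is its score at some moment, and $X_w(i)\ge-1$. If $w$ wins a block $I$ of height $i$, then $X_w(i)=V(I)$. Summing over the blocks of all phases,
$$\sum_t(L-1-i_t)\delta_t=\sum_w\sum_{i=0}^{L-2}X_w(i)\ \ge\ \sum_IV(I)-LC .$$
The thresholds of the completed phases add up to $(\Theta-\theta_0)/2$, and $\sum_IV(I)$ is at least this much. The right side thus has expectation at least $\mathbb E[\Theta]/4-\theta_0/2$. By (3) and the definition of $b_t^m$, the left side has expectation
$$\frac\pi{2L}\cdot\frac{L(L-1)}2\,D=\frac{\pi(L-1)D}4 .$$
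This proves (1). □

### A.2 What a Phase Can Miss

We use the empty slot to score the comparator. If $o_t=m$, $i_t=L-1$ and $t$ is covered by a rule of level $j$, put
$$\xi_t:=\begin{cases}\ell_{t,b_t}&\text{if }\sigma_t=+1,\\-\ell_{t,y_t}&\text{if }\sigma_t=-1.\end{cases}$$
Otherwise put $\xi_t:=0$.

Call $g$ *balanced* if, for every trial $t$, each tournament receives the keys of at most $3L$ of the level-$j$ rules whose intervals contain $t$.

**Lemma A.2.** *Suppose that $\Phi K\le N$. Condition on all the owners, all the draws of the lower stages, the level $j$, a balanced $g$, and the draws of stage $m$ up to the moment at which a phase with threshold $\theta$ begins. Then*
$$\mathbb E\sum_{t\text{ in the phase}}\xi_t\le11L\theta+10L\sqrt{\Phi KN}.$$

*Proof.* In this proof "trial" means a remaining trial owned by the stage. Let $\omega$ denote the draws on these trials of the new candidate (or its absence), the test slot and the sign. They are independent. On each trial, any given action enters with probability $p$, where
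$$1/p=K\max\{1,4LN/\theta\}\le K+4\theta_0^2/\theta.\tag{4}$$

Consider the run in which the phase is continued through all these trials without a reset. Its blocks, and the order in which they close, do not depend on $\omega$. Let $G(I)$ be the total value of the blocks that close before $I$.

Let $t^*$ be the trial on which the true phase is reset, or $\infty$ if it never is. Call a block *early* if it closes on a trial before $t^*$. The early blocks have total value less than $\theta$.

**Step 1: pieces.** Take a rule of level $j$ with key $z$. Consider the trials of tournament $g(z)$ that lie in the rule's interval and precede $t^*$. Their positions are consecutive, so they form a disjoint union of at most $2L$ early blocks. We call the rule, together with one of these blocks $I$, a *piece*. There are at most $2L\Phi$ pieces.

The *walk* of a piece is the sequence of partial sums of $\xi_t$ over the trials of $I$ that the rule covers. Let $H$ be its final value. Then
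$$\sum_{t\text{ in the phase}}\xi_t\le1+\sum_{\text{pieces}}H.\tag{5}$$

**Step 2: ladder trials.** The walk starts at 0 and has steps in $\{-1,0,1\}$. For $1\le k\le H$, let $s_k$ be the last trial on which it steps from $k-1$ to $k$. These *ladder trials* satisfy $s_1<\dots<s_H$, and from $s_k$ onwards the walk is at least $k$. So for $t\in I$ with $t\ge s_k$,
$$\text{the sum of the steps from }s_k\text{ to }t\ \ge\ |\{k'\ge k\mid s_{k'}\le t\}|\ \ge1.\tag{6}$$

Say that a block $J\subseteq I$ *stops* $s_k$ if $s_k\in J$ and
$$V(J)\ge|\{k'\ge k\mid s_{k'}\in J\}|.$$
A block $J$ stops at most $V(J)$ ladder trials of the piece. Call a ladder trial *free* if no block stops it, and let $U$ be the number of free ones. Then $H\le U+\sum_{J\subseteq I}V(J)$. This also holds when $H\le0$, with $U=0$.

A block $J$ lies in at most one piece of each rule. As $g$ is balanced, it lies in at most $3L$ pieces altogether. Therefore
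$$\sum_{\text{pieces}}H\le3L\theta+\sum_{\text{pieces}}U.\tag{7}$$

**Step 3: inserting a candidate.** For a trial $s$, obtain $\omega^s$ from $\omega$ by two changes:

- On trial $s$, let a candidate enter with action $y_s$, in place of whatever was drawn.
- On every trial $t\ge s$ of the same tournament, exchange the outcomes $\lambda(s,t)$ and $L-1$ of the test slot $i_t$.

The test slots are uniform, and the exchanges do not depend on $\omega$. So $\omega^s$ has the law of $\omega$ conditioned on an event of probability $p$, namely that $y_s$ enters on trial $s$.

A block $J$ that does not contain $s$ has the same winner and value under $\omega^s$ as under $\omega$. This is clear if $J$ precedes $s$ or belongs to another tournament. Otherwise, during $J$ the candidates created in $J$ occupy slots no greater than the height of $J$. Both exchanged slots are greater than that height, so the tests of these candidates are unchanged.

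Now let $s=s_k$ be free, under $\omega$, in a piece with block $I$. We claim that under $\omega^s$ the inserted candidate wins every block $J$ with $s\in J\subseteq I$.

While it is present, its slot is tested exactly when $\omega$ tests slot $L-1$. Within $I$, it is awake exactly on the trials that the rule covers. Its score is therefore the left side of (6), so it is never deleted for a negative score. In particular it wins the block $\{s\}$.

Next take $J$ of positive height, and suppose that the candidate has won the half of $J$ containing $s$. Its only possible opponent in $J$ is the winner of the other half. If that is the later half, the opponent and its score are unchanged, as shown above. If it is the earlier half, the opponent is unchanged and spends the later half in the slot equal to the height of $J$. That slot is not exchanged on these trials.

In both cases the opponent, if it survives, has the same score at the end of $J$ as under $\omega$. This score is at most the value $V(J)$ under $\omega$. Since $J$ does not stop $s$, (6) shows that the inserted candidate has a strictly greater score. The claim follows by induction. At the end of $I$ the candidate's score is $H-k+1$.

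**Step 4: counting free trials.** Define the *credit* of a trial $s$ by
$$c_s(\omega):=\sum_J\min\{V(J),\theta\},$$
where the sum is over the blocks $J$ that are won by the candidate created on trial $s$ and have $G(J)<2\theta$.

The blocks with $G(J)<2\theta$ form an initial segment of the closing order. Without the last of them their total value is less than $2\theta$. Hence $\sum_sc_s(\omega)\le3\theta$ always. Since $c_s\ge0$, Step 3 gives $\mathbb E[c_s(\omega)]\ge p\,\mathbb E[c_s(\omega^s)]$, and so
$$\mathbb E\sum_sc_s(\omega^s)\le3\theta/p.\tag{8}$$

For a free trial $s=s_k$ we claim that
$$c_s(\omega^s)\ge\min\{H-k+1,\theta\}.\tag{9}$$
Work under $\omega^s$, and let $J_0\subset J_1\subset\dots\subset I$ be the blocks inside $I$ that contain $s$. The inserted candidate wins them all. If $G(I)<2\theta$, the term for $I$ gives (9).

Otherwise let $J_l$ be the first of them with $G(J_l)\ge2\theta$. The blocks that close before $J_l$ and do not contain $s$ have unchanged values and are early under $\omega$. They contribute less than $\theta$ to $G(J_l)$. So $J_0,\dots,J_{l-1}$ have total value more than $\theta$. All of them count towards the credit, which is therefore at least $\theta$. This proves (9).

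The numbers $H-k+1$ are distinct positive integers. So the free trials of a piece contribute at least
$$\sum_{k=1}^U\min\{k,\theta\}\ge\tfrac12U\min\{U,\theta\}$$
to $\sum_sc_s(\omega^s)$. No trial is a ladder trial of two pieces, so (8) gives
$$\mathbb E\sum_{\text{pieces}}U\min\{U,\theta\}\le6\theta/p .$$
Separate the pieces with $U>\theta$ from the others, and apply the Cauchy–Schwarz and Jensen inequalities to the latter. This gives
$$\mathbb E\sum_{\text{pieces}}U\le6/p+\sqrt{12L\Phi\theta/p}.$$

As $K\le N$, we have $K\le\theta_0\le\theta$. By (4) the first term is at most $30\theta$, and the second is at most
$$\sqrt{12L\Phi K\theta}+7\theta_0\sqrt{L\Phi}\ \le\ \theta+3L\Phi K+7L\sqrt{\Phi KN}\ \le\ \theta+10L\sqrt{\Phi KN}.$$
Combine this with (5) and (7), and use $1+31\theta\le8L\theta$. □

### A.3 Contraction of the Regret

Put $Q:=64hL^3\sqrt{\Phi KT}$.

**Lemma A.3.** *If $\Phi K\le\pi_mT$, then $R_m\le(1-\kappa)R_{m-1}+\kappa Q/\sqrt{\pi_m}$.*

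*Proof.* The variables $j$, $o_t$, $i_t$, $\sigma_t$ and $b_t$ are independent. Each uncovered trial adds at most 1 to the regret, so
$$\mathbb E\sum_t\xi_t=\frac\pi{2Lh}\,\mathbb E\sum_{t\text{ covered}}(\ell_{t,b_t}-\ell_{t,y_t})\ge\frac{\pi R_{m-1}}{2Lh}.$$

At most $W$ level-$j$ rules have intervals containing a given trial, and their keys are distinct. So $g$ fails to be balanced with probability at most
$$TW\binom W{3L}W^{-3L}\le\frac{2T^2}{(3L)!}\le\frac1T .$$
This event contributes at most 1 to $\mathbb E\sum_t\xi_t$.

A block's value is at most its cardinality, so $G\le LT$ always. Since $\theta_0\ge1$, there are at most $\log(LT)+2\le2L$ phases. Sum Lemma A.2 over the phases that begin, and then apply (1):
$$\begin{aligned}\frac{\pi R_{m-1}}{2Lh}&\le11L\,\mathbb E[\Theta]+20L^2\sqrt{\Phi KN}+1\\&\le11L(L-1)\pi D+32L^2\sqrt{\Phi KN}.\end{aligned}$$
The last line uses $22L\theta_0\le11L^2\sqrt{\Phi KN}$. Multiplying by $2Lh/\pi$ gives $R_{m-1}\le D/\kappa+Q/\sqrt\pi$, which is the lemma. □

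## B Proofs

### B.1 Theorem 3.3

We first show by induction that
$$R_m\le2Q/\sqrt{\pi_m}\qquad(0\le m\le M).\tag{10}$$
If $\Phi K>\pi_mT$, the right side exceeds $T$ and there is nothing to prove. This includes $m=0$, since $\pi_0\le1/T$. Otherwise Lemma A.3 and $\pi_{m-1}=(1-\kappa)\pi_m$ give
$$R_m\le\big(2\sqrt{1-\kappa}+\kappa\big)Q/\sqrt{\pi_m}\le2Q/\sqrt{\pi_m}.$$

Now divide the trials according to their owner, which is independent of the recommendations on that trial. Put $\beta:=(L-1)/4L$. By (1) and (2), the tests of stage $m$ cost at most $\beta\pi_m(R_{m-1}-R_m)+\sqrt{KT\pi_m}$ more than following $b_t^{m-1}$ would. As $\pi_1+\dots+\pi_{M+1}=1$,
$$\mathbb E[R(\boldsymbol y)]-\nu\le\pi_{M+1}R_M+\sum_{m\in[M]}\Big(\pi_mR_{m-1}+\beta\pi_m(R_{m-1}-R_m)+\sqrt{KT\pi_m}\Big).$$
On the right, the coefficient of $R_M$ lies in $[0,1]$. For $m<M$ the coefficient of $R_m$ lies in $[0,2\pi_m]$. We may therefore substitute (10). Since $1/\sqrt{\pi_M}=\sqrt{2/\kappa}$ and
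$$\sum_{m=0}^M\sqrt{\pi_m}\le\frac{\sqrt{\kappa/2}}{1-\sqrt{1-\kappa}}\le\sqrt{2/\kappa},$$
we obtain
$$\mathbb E[R(\boldsymbol y)]\le\nu+7Q\sqrt{2/\kappa}\le\nu+3000\,h^{3/2}L^{9/2}\sqrt{\Phi KT}.$$

There are $M=\mathcal O(hL^4)$ stages. Each stores a hash function and $W$ tournaments, each of these taking $\mathcal O(L)$ words. It stores its threshold as the number of the current phase.

Keep the tournaments in a balanced search tree and create them on first use. Tag each with a phase number, so that it can be reset when it is next selected. Each stage then takes $\mathcal O(L)$ time per trial. □

### B.2 Theorem 3.4

For (a), use a single key and $\Phi$ segments of length at least $\lfloor T/\Phi\rfloor$. By [1, Theorem 5.1], for each horizon $n$ there is a distribution over losses on which every algorithm has expected regret at least $\frac1{20}\min\{\sqrt{Kn},n\}$ to the best action. Use it independently in each segment.

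The other parts use a standard consequence of Fano's inequality.

**Lemma B.1.** *Let $Y$ be uniform on $\{1,2\}^n$, let $Z$ take at most $2^{n/6}$ values, and let $i$ be uniform on $[n]$ and independent of $(Y,Z)$. Any guess of $Y_i$ made from $Z$, $i$ and independent randomness is wrong with probability at least $1/4$.*

*Proof.* We may assume that the guess lies in $\{1,2\}$. With entropy $\mathsf H$ measured in bits, $\sum_k\mathsf H(Y_k\mid Z)\ge\mathsf H(Y\mid Z)\ge5n/6$. By Fano's inequality the binary entropy of the error probability is at least $5/6$. This exceeds the binary entropy of $1/4$. □

For (b), take $h=1$ and $Y$ uniform on $\{1,2\}^W$. Draw the keys independently and uniformly from $[W]$. Put $y_t:=Y_{z_{t,1}}$ and $\ell_{t,a}:=[\![a\ne y_t]\!]$. Apply the lemma on each trial, with $Z$ the memory at the start of that trial.

For (c), take $Y$ uniform on $\{1,2\}^n$, and put $y_1:=1$, $y_2:=2$ and $n(2):=1$. Put $n(k+2):=Y_k$ for $k\in[n]$. On the last $n$ trials draw $n(t)$ independently and uniformly from $\{3,\dots,n+2\}$. Let $y_t:=y_{n(t)}$ for $t\ge3$, use the same losses as in (b), and apply the lemma on the last $n$ trials.

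In each part some fixed instance is at least as bad as the average. □

### B.3 Theorem 3.7

Consider one segment and drop its index. The margin $\gamma$ is 1-Lipschitz on $\mathcal X$. For two points with the same label it is the distance to one set, or is constant. For two points with different labels, both margins are at most the distance between them. So
$$\bar\gamma(x):=\max_{x'\in\mathcal X}\big(\gamma(x')-\Delta(x,x')\big)$$
is a 1-Lipschitz function on $\mathcal C$ that agrees with $\gamma$ on $\mathcal X$.

Call a level-$j$ cell *safe* if $\bar\gamma>r_j$ throughout it. We have four facts:

- The points of $\mathcal X$ in a safe cell all have the same label.
- If $q_j(x)$ is safe then so is $q_{j+1}(x)$, since $r_j-r_{j+1}=r_{j+1}$.
- The level-0 cell is not safe.
- For $x\in\mathcal X$ the cell $q_h(x)$ is safe, since the pair is resolved.

For each $x'\in\mathcal X$ let $j$ be the first level at which its cell is safe. Create the rule with level $j$, key $(q_{j-1}(x'),q_j(x'))$, action $\hat y(x')$ and the segment as its interval. Identify repeated rules. By the four facts, no trial is covered twice, and every trial that is not held out is covered with the correct action.

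To count the rules, note that $r_j<\gamma(x')\le2r_{j-1}=4r_j$. Let $B(x,\gamma(x)/3c)$ be a covering ball that contains $x'$. Then $\hat y(x)=\hat y(x')$, so $|\gamma(x)-\gamma(x')|<\gamma(x)/3$, and hence
$$\gamma(x)/6<r_j<4\gamma(x)/3 .$$
This leaves at most three values of $j$ for the ball. For each of them the ball has radius less than $2r_j/c$, so it meets at most $\tau$ cells at each of the levels $j-1$ and $j$. The segment thus has at most $3\tau^2\Psi$ rules.

Over all segments, the rules have width at most $W$ and number at most $3\tau^2\sum_i\Psi_i$. Alter $\boldsymbol y$ on the covered held-out trials so that the rules describe it. Each held-out trial is now altered, uncovered or unaffected, and costs at most 1. Theorem 3.3 gives the result. □

**The quantisers.** In a space of doubling dimension $D$, use the Voronoi cells of a maximal $r_j/2$-separated set. A ball of radius $2r_j$ meets only cells whose centres lie within $5r_j/2$ of its own centre. There are $2^{\mathcal O(D)}$ of these.

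In $\mathbb R^d$, put $s:=r_j/\sqrt d$. Following [6], take the $d+1$ grids of side $s$ shifted by multiples of $s/(d+1)$ in every coordinate. A given coordinate of $x$ is closer than $s/(2d+2)$ to a grid hyperplane in at most one of the grids. So in some grid no coordinate is that close. Assign $x$ to its cube in the first such grid. Distinct cells from the same grid are at least $s/(d+1)$ apart, so an open ball of radius $s/(2d+2)$ meets at most $d+1$ cells.

For an $n$-point space, [10] shows that for every $r$ there is a partition into sets of diameter $\mathcal O(r\log n)$ such that each ball of radius $r$ meets $\mathcal O(\log n)$ of them.

### B.4 Theorem 3.8

Cut the trials into at most $W$ runs of length at most $\lceil T/W\rceil$. In each run choose one trial uniformly, and store its context as a *prototype* when it arrives.

We arrange the prototypes in nets, much as in [11, 14]. For $0\le j\le h$, a new prototype joins the set $\mathcal N_j$ if it is further than $r_j$ from all its members. A new member of $\mathcal N_j$, for $j\ge1$, is then given a *parent* in $\mathcal N_{j-1}$ within distance $r_{j-1}$. The prototype itself is attached to a member of $\mathcal N_h$ within distance $r_h$. So each prototype has an ancestor in each $\mathcal N_j$, at distance less than $2r_j$.

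Run KNOCKOUT with $z_{t,j}$ equal to the index of the level-$j$ ancestor of the prototype nearest to $x_t$. Use a dummy key while there is no prototype. Conditioned on the choice of prototypes, these keys are fixed in advance.

Call $u\in\mathcal N_j$ *safe* if $\gamma(u)>2r_j$. The children of a safe node are safe, and the prototypes below it share its label. The node of $\mathcal N_0$ is not safe, and every node of $\mathcal N_h$ is safe. Create a rule, with interval $[T]$, for each safe node whose parent is not safe. These rules describe the policy that plays the label of the nearest prototype. Only the trials before the first prototype are uncovered.

Such a node $u\in\mathcal N_j$ has $2r_j<\gamma(u)\le3r_{j-1}=6r_j$. If it lies in a covering ball $B(x,\gamma(x)/15)$, then
$$7\gamma(x)/45<r_j<8\gamma(x)/15 .$$
This leaves at most two values of $j$. For each, the ball has diameter less than $r_j$, so it contains at most one member of $\mathcal N_j$. There are therefore at most $2\Psi\le W$ rules.

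Suppose that a covering ball $B(x,\gamma(x)/15)$ contains both $x_t$ and a prototype. The prototype nearest to $x_t$ is then within $\gamma(x)/5$ of $x$, so it has the label $\hat y(x)=y_t$.

It remains to count the trials that arrive in a ball before it holds a prototype. If run $k$ has $n_k$ contexts in the ball, it stores one of them with probability at least $n_k/\lceil T/W\rceil$. The expected number of these trials is thus at most
$$\sum_kn_k\,\mathbb P[\text{none is stored before run }k]\le\lceil T/W\rceil\sum_k\mathbb P[\text{the first is stored in run }k]\le\lceil T/W\rceil .$$
Sum over the $\Psi$ balls and apply Theorem 3.3. □

### B.5 Theorem 3.10

For the upper bound take $h:=L$, and let $z_{t,j}$ be the dyadic cube of side $2^{-j}$ that contains $x_t$. Fix $\hat y\in\mathcal Y$ and $J\in[h]$. Among the cubes of levels $1,\dots,J$ on which $\hat y$ is constant, make a rule of each maximal one.

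Each such cube has level 1 or a parent on which $\hat y$ is not constant. So there are $\mathcal O(2^{J(d-1)})$ rules. An uncovered context lies in one of at most $\alpha2^{J(d-1)}$ cubes of level $J$, so $\mathbb E[\nu]\le\alpha\mu T2^{-J}$.

Choose the largest $J$ for which KNOCKOUT, with a budget of this many rules, fits in $S$ bits. If there is none, then $S$ is polylogarithmic and the trivial bound $T$ suffices. Otherwise $2^{J(d-1)}=\tilde\Theta(S)$. Theorem 3.3, applied conditionally on the contexts and losses, gives
$$R^*(S)\le\tilde{\mathcal O}\big(TS^{-1/(d-1)}+\sqrt{SKT}\big).$$
The first term is the larger throughout the stated range of $S$.

For the lower bound choose the least $J$ with $n:=2^{J(d-1)}\ge6S$. The slab in which the last coordinate is less than $2^{-J}$ consists of $n$ cubes of level $J$. Label them by a uniform $Y\in\{1,2\}^n$, and give the label 1 to everything else.

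At a level $j<J$, only the $2^{j(d-1)}$ cubes that meet the slab can be non-constant. At later levels none can. So this $\hat y$ lies in $\mathcal Y$.

Draw the contexts independently and uniformly, and put $\ell_{t,a}:=[\![a\ne\hat y(x_t)]\!]$. Each context falls in the slab with probability $2^{-J}$. By Lemma B.1, Learner then errs with probability at least $1/4$. The expected regret is at least $T2^{-J}/4=\Omega(TS^{-1/(d-1)})$. □
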